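# Black-box complexity: All trade-offs between queries and memory, up to constant factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Storch proved that black-box optimizers with memory size two can be exponentially faster than those with memory size one. This article determines, up to constant factors, all ways in which black-box complexity can depend on the memory size $k\ge1$. On the one hand, for every $k$, every search space size $N$ and every $0<\varepsilon<1$, there is a class of functions on which memory size $k$ needs at least $(1-\varepsilon)N/2$ queries, nearly as many as blind search. On the other hand, memory size $k+1$ optimizes this class with $k+O(1+\log(1/\varepsilon))$ queries. We deduce that, up to constant factors, the only constraints on a trade-off are monotonicity, the cost of blind search, and a restart bound. Three function values suffice if an additive loss polynomial in $k$, $\log N$ and $1/\varepsilon$ is allowed. The classes are artificial and are obtained by counting.

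*Keywords:* Analysis of algorithms; Computational complexity; Randomized algorithms; Theory of computation

## 1. Introduction

Memory restrictions have been part of black-box complexity since its introduction by Droste, Jansen, and Wegener [7]. An algorithm with memory size $k$ stores at most $k$ queried points together with their function values, like an evolutionary algorithm with $k$ individuals. We write $T_k(F)$ for the expected number of queries that the best such algorithm needs on the hardest function of a class $F$. We call $(T_k(F))_{k\ge1}$ the *profile* of $F$ and ask which profiles exist. See [6] for a survey of this and other models.

On the one hand, little memory can be enough. Doerr and Winzen [5] optimize OneMax on $n$ bits with memory size one and $O(n/\log n)$ queries, which is the optimal order even for unrestricted memory. They use the stored point as a notepad. Every lower bound has to cope with this technique.

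On the other hand, Storch [12] presented classes that require exponentially many queries with memory size one and are optimized efficiently with memory size two. This is the closest earlier work. For larger memory sizes, Brandenberger, Doron-Arad, and Mossel [3] recently proved a bound of $\Theta(k+2^{n-k})$ for parity learning with a pool of $k\le n$ candidates. In their model candidates must come from prescribed operators, and one more individual gains only a constant factor. Adar and Fischer [1] separate consecutive memory sizes exponentially in a model of distribution testing.

In Sections 2 and 3 we determine how large the gap between two consecutive memory sizes can be. For all $k\ge1$, all $0<\varepsilon<1$ and every search space of size $N$, Theorem 6 gives a class with

$$T_k(F)\ge(1-\varepsilon)\frac N2\qquad\text{and}\qquad T_{k+1}(F)\le k+12+7\log_{k+1}\frac{13}{\varepsilon}.$$

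For example, on $\{0,1\}^n$ memory size one may need $0.99\cdot2^{n-1}$ queries where memory size two needs at most 85. The first bound is optimal up to the factor $1-\varepsilon$. For fixed $\varepsilon$, the second is optimal up to an additive constant whenever the first exceeds $(k+1)^2$. The function values have $O(k\log N)$ bits.

In Section 4 we characterize all profiles up to constant factors (Theorem 8). In Section 5 we reduce the number of function values to three, at an additive cost polynomial in $k$, $\log N$ and $1/\varepsilon$. Throughout, only queries are counted. Our classes depend on tables whose existence is shown by counting, so we make no claim about computation time.

Several ideas come from elsewhere. Like [12], we start from Needle functions. Splitting a secret into shares that are never all visible together is the idea behind number-on-the-forehead communication [4, 2] and secret sharing against colluding parties [9]. Our counting arguments are in the style of Shannon [11]. Section 3 uses a random table to extract randomness that a small memory cannot have recorded, an idea due to Nisan and Zuckerman [10].

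Section 1.1 specifies the model. Sections 1.2 and 1.3 provide the tools for the lower bounds.

### 1.1. Black-box optimization with bounded memory

Let $[m]:=\{1,\dots,m\}$ and $S:=[N]$. We maximize functions $f:S\to\mathbb N$ from a finite class $F$, in the model of [12].

> **Algorithm 1.** Black-box algorithm with memory size $k$.
>
> Start with the empty *population*. In step $t=1,2,\dots$ choose an *offspring* $x\in S$, depending on $t$ and the population, and query $f(x)$. The population together with $(x,f(x))$ is the *view*. Depending on $t$, the population and $(x,f(x))$, select at most $k$ pairs of the view as the new population. Both choices may be randomized.

Populations are unordered multisets. Let $T(f,A)$ be the expected number of steps of $A$ until an optimum of $f$ is queried. Then $T_k(F):=\inf_A\max_{f\in F}T(f,A)$, where $A$ ranges over the algorithms with memory size $k$. Unrestricted memory is written $k=\infty$.

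All lower bounds allow the algorithm to use the step counter $t$. The algorithms of Sections 2 and 3 do not need it, whereas those of Sections 4 and 5 use it.

### 1.2. Methods for lower bounds

A deterministic algorithm is a table. An *offspring entry* is indexed by a step and a population and contains a point. A *selection entry* is indexed by a step, a population and a queried pair, and contains a part of the view. We regard the table as defined for all conceivable pairs.

No entry is consulted twice, because $t$ increases. Hence a randomized algorithm may draw all its entries in advance, and the easy direction of Yao's principle [13] applies.

**Theorem 1 (Yao).** *For every distribution on $F$ and every $m$, the value $T_k(F)$ is at least the minimum of $\mathbb E_f\min\{T(f,A),m\}$ over the deterministic algorithms $A$ with memory size $k$.*

Our functions have the form $f^z$. Here $f$ is a *base function*, and $f^z$ arises from $f$ by raising the value at $z$ to a constant above all base values. The class Needle on $[m]$ consists of the functions $f^z$ with $f=0$ and $z\in[m]$.

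Given $m\le N$ and a deterministic $A$, let $\tau(A,f,z)$ be the first step in which $A$ queries $z$ when run on the base function $f$. If this does not happen within $m$ steps, let $\tau(A,f,z):=m$. The runs on $f$ and $f^z$ agree until $z$ is queried, so $\tau(A,f,z)=\min\{T(f^z,A),m\}$. For fixed $f$ and uniform $z\in[m]$ we have

$$\mathbb E_z\,\tau(A,f,z)\ge\sum_{t=0}^{m-1}\Bigl(1-\frac tm\Bigr)=\frac{m+1}2.\tag{1}$$

Unless stated otherwise, random variables are uniform and independent.

### 1.3. Shares and decoders

The optimum will be a fixed function of the base function. We choose this *decoder* so that algorithms with too little memory gain almost nothing from the dependence.

**Lemma 2.** *Let $X,Y$ be finite sets and $\delta>0$. For every family of fewer than $\exp(2\delta^2|X|)$ functions $V:X\times Y\to[0,1]$ there is a map $g:X\to Y$ such that all of them satisfy*
$$\mathbb E_xV(x,g(x))\ge\mathbb E_{x,y}V(x,y)-\delta.$$

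**Proof.** Hoeffding's inequality [8] states that the mean of $q$ independent variables in $[0,1]$ falls below its expectation by more than $\delta$ with probability at most $\exp(-2\delta^2q)$. The same bound holds for exceeding it. Choose the values $g(x)$ independently and uniformly, and take a union bound. □

Let $k\ge1$, $N\ge k+4$, $R:=N^{2k+8}$ and $d\ge2$. A *setting* is a set of base functions parametrized by $d$ *shares* $a_1,\dots,a_d\in[R]$ and possibly by further data. We require that each value $f(x)$ is determined by $x$, by one number in $[N]$, and by at most one share, whose index depends only on $x$. An entry is *partial* for the setting if its step is at most $N$, its pairs occur in the setting, and they involve at most $d-1$ of the shares.

**Lemma 3.** *Consider at most $R^{2N}$ settings and a finite set $Y$. For each setting and each deterministic algorithm $A$ with memory size $k$, let a function $V:[R]^d\times Y\to[0,1]$ be given that depends on $A$ only through its partial entries. Then there is a map $g:[R]^d\to Y$ such that all these functions satisfy*
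$$\mathbb E_aV(a,g(a))\ge\mathbb E_{a,y}V(a,y)-\frac1{2N}.$$

**Proof.** A partial entry is described by its kind, its step, at most $k+1$ points with one number in $[N]$ each, and at most $d-1$ shares. So a setting has at most
$$2N(N^2+1)^{k+1}R^{d-1}\le4N^{2k+3}R^{d-1}$$
partial entries. Each has at most $2^N$ possible contents. The natural logarithm of the number of functions $V$ is therefore at most
$$3N^{2k+4}R^{d-1}+2N\ln R\le4N^{2k+4}R^{d-1}<\frac{R^d}{2N^2}.$$
Apply Lemma 2 with $\delta=1/(2N)$. □

We say that a point *displays* some items if its function value is a fixed injective encoding of them as a positive integer.

## 2. Memory size $k$ vs. $k+1$: large populations

We first define a class whose optimum is determined by $k+2$ shares $s=(s_0,\dots,s_{k+1})$. An algorithm with memory size $k$ never has all of them in its view. An algorithm with memory size $k+1$ does, but only while selecting. It must therefore record what it learns through the choice of the points it discards.

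Some points receive a *colour* in $\{0,\dots,k+1\}$. A point of colour $i$ displays $i$ and $s_i$. Let $K:=2^{k+1}-1$ be the number of proper subsets of a set of size $k+1$.

A *copying tree* with $\lambda$ leaves is a rooted tree whose nodes are points of $S$. Every inner node has between $2$ and $k+1$ children, and the depth is at most $\lceil\log_{k+1}\lambda\rceil$. Such a tree is obtained from a complete $(k+1)$-ary tree by pruning and contracting, and it has at most $2\lambda-1$ nodes. The root has colour $0$. The children of a node have distinct colours, all different from the colour of that node.

We identify each number $y\in[\lambda K]$ with a pair consisting of a leaf and a proper subset of the $k+1$ colours other than the colour of this leaf.

**Lemma 4.** *Let $y\in[\lambda K]$ be a known function of $s$. Suppose the population consists of $k+1$ points outside a given copying tree, with colours $1,\dots,k+1$. With memory size $k+1$ and at most $\lceil\log_{k+1}\lambda\rceil+1$ queries, one reaches a population that contains a leaf of the tree and determines $y$. The procedure is deterministic and does not use the step counter.*

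**Proof.** Query the root. We maintain the following invariant. The view contains each colour exactly once, the offspring $v$ lies on the path to the leaf of $y$, and all other tree nodes in the view are ancestors of $v$. In particular, $s$ and $y$ are known during selection.

If $v$ is an inner node, let $v'$ be the next node on the path. Discard the point that has the colour of $v'$. This point is not $v$. In the new population $v$ is the deepest node, and the missing colour identifies its child $v'$. Querying $v'$ restores the invariant.

If $v$ is a leaf, keep $v$ and the points whose colours form the subset belonging to $y$. These are at most $k+1$ points, and they determine $y$. □

Call an algorithm *simple* if it is deterministic, does not use the step counter, and never selects the empty population. For use in Section 4, we confine the optimum to a prescribed part $[m]$ of $S$.

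**Theorem 5.** *For all $k\ge1$ and $1\le m\le N$ there is a class $F$ with all optima in $[m]$ and values of $O(k\log N)$ bits such that $T_k(F)\ge m/2$. A simple algorithm with memory size $k+1$ optimizes $F$ with at most $k+3+\lceil\log_{k+1}\lceil m/K\rceil\rceil$ queries.*

**Proof.** If $N\le k+3$, take Needle on $[m]$. It is optimized by storing the last point and querying its successor. The lower bound follows from (1).

Let $N\ge k+4$ and $\lambda:=\lceil m/K\rceil$. Fix a copying tree with $\lambda$ leaves and $k+1$ further points with colours $1,\dots,k+1$. This requires at most $k+2\lambda$ points. They are available if $\lambda\le2$, and for $\lambda\ge3$ we have
$$N\ge(\lambda-1)K+1\ge(\lambda-1)(k+2)+1\ge k+2\lambda.$$
For $s\in[R]^{k+2}$, let $f_s$ give the coloured points their values as above, and all other points the value $0$.

These functions form one setting with $d=k+2$. Every entry that an algorithm with memory size $k$ consults on them up to step $m$ is partial. Apply Lemma 3 to $V(s,y):=\tau(A,f_s,y)/m$ with $Y=[m]$. With the resulting decoder $g$, let $F:=\{f_s^{g(s)}\}$. By Theorem 1 and (1),
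$$T_k(F)\ge\frac{m+1}2-\frac m{2N}\ge\frac m2.$$

With memory size $k+1$, query and store the $k+1$ further points, apply Lemma 4 to $y=g(s)$, and query $y$. □

If $2^{k+1}>N$, Theorem 5 already gives $k+3$ queries versus $N/2$. For small $k$ the tree is too deep, and a second mechanism is needed.

## 3. Memory size $k$ vs. $k+1$: all populations

We now split $[m]$ into short blocks. A shallow copying tree yields the position of the optimum within its block. The block itself is found with the help of $k+1$ hidden points. An algorithm with memory size $k$ can have all hidden points in its view, but only by guessing one of them from the others. We show that this happens so rarely that the block remains almost unknown.

**Theorem 6.** *For all $k\ge1$, $1\le m\le N$ and $0<\varepsilon<1$ there is a class $F$ with all optima in $[m]$ and values of $O(k\log N)$ bits such that*
$$T_k(F)\ge(1-\varepsilon)\frac m2.$$
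*A simple algorithm with memory size $k+1$ optimizes $F$ with at most $k+12+7\log_{k+1}(13/\varepsilon)$ queries.*

**Proof.** Let
$$J:=\lceil12(k+1)/\varepsilon\rceil,\qquad\lambda:=J^6,\qquad M:=\lambda K.$$
Then $24\le J\le13(k+1)/\varepsilon$, so a bound of $k+5+7\log_{k+1}J$ queries suffices. If $m<JM$, then $\lceil m/K\rceil\le J^7$ and Theorem 5 applies. From now on let $m\ge JM$, and put
$$B:=\lfloor m/M\rfloor\ge J,\qquad L:=\lfloor m/7\rfloor.$$
Since $m\ge J^7$, we have $N\ge k+4$ and $L-k\ge m/8$.

*The class.* Fix, pairwise disjointly, $B$ copying trees with $\lambda$ leaves each, two sets $H$ and $D$ of size $L$, and a start point. They fit into $S$, because the trees have at most $2\lambda B\le2m/K\le2m/3$ nodes.

A base function $f_{w,r,\varphi,s}$ is specified by

- distinct hidden points $w=(w_1,\dots,w_{k+1})$ in $H$,
- shares $r\in[R]^{k+1}$ and $s\in[R]^{k+2}$,
- a table $\varphi:D\to[B]$.

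The start point displays $w$. The point $w_i$ has colour $i$ and additionally displays $r_i$. Each $p\in D$ has colour $k+1$ and additionally displays $\varphi(p)$. The tree nodes are coloured as in Section 2. All other points have the value $0$.

For $b\in[B]$ and $y\in[M]$ let $z(b,y):=(b-1)M+y$. Below we choose decoders $g_1:[R]^{k+1}\to D$ and $g_2:[R]^{k+2}\to[M]$. The class $F$ consists of all functions $f^z_{w,r,\varphi,s}$ with
$$z=z\bigl(\varphi(g_1(r)),\,g_2(s)\bigr).$$

*Upper bound.* The algorithm proceeds as follows.

1. Query and store the start point. Query and store $w_1,\dots,w_{k+1}$, discarding the start point in the last of these steps.
2. Query $p=g_1(r)$ and store it in place of $w_{k+1}$.
3. Apply Lemma 4 to the tree with number $b=\varphi(p)$ and to $y=g_2(s)$.
4. The stored leaf identifies $b$, and the population determines $y$. Query $z(b,y)$.

The population always shows which stage has been reached, so the algorithm is simple. It makes at most $k+5+\lceil6\log_{k+1}J\rceil\le k+5+7\log_{k+1}J$ queries.

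*Lower bound.* Let $w,r,\varphi,s$ be uniform, and let $A$ be a deterministic algorithm with memory size $k$. We consider only the steps $t\le m$.

*Step 1: choice of $g_2$.* Each tuple $(w,r,\varphi,b)$ defines a setting with the $k+2$ shares $s$. There are at most $R^{2N}$ such tuples. All entries consulted by $A$ are partial. Apply Lemma 3 to
$$V_2(s,y):=\tau(A,f_{w,r,\varphi,s},z(b,y))/m.$$
This yields $g_2$. Whatever $g_1$ is, replacing $g_2(s)$ by an independent uniform $y\in[M]$ increases the expectation of $\tau/m$ by at most $1/(2N)$.

*Step 2: choice of $g_1$.* A *meeting of type $(t,i)$* occurs if in step $t$ the offspring is $w_i$ and the population consists of the other $k$ hidden points. A *strategy* $\sigma$ assigns a proper subset of $[k+1]$ to every pair $(t,i)$. Let $A^\sigma$ behave like $A$, except that at a meeting of type $(t,i)$ it keeps the points $w_j$ with $j\in\sigma(t,i)$.

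Each pair $(w,s)$ defines a setting with the $k+1$ shares $r$ and the further data $\varphi$. Again there are at most $R^{2N}$ settings. Put
$$V_1(r,p):=\min_\sigma\ \mathbb E_{\varphi,y}\ \tau\bigl(A^\sigma,f_{w,r,\varphi,s},z(\varphi(p),y)\bigr)/m.$$
Only the selection entries at meetings involve all shares of $r$, and $A^\sigma$ does not use them. So Lemma 3 applies and yields $g_1$.

The values of the hidden points do not depend on $\varphi$. Hence, for fixed $w,r,s$, the algorithm $A$ itself behaves like $A^\sigma$ for a strategy $\sigma$ that does not depend on $\varphi$. Together with Step 1, this gives for the random function $f\in F$

$$\frac{\mathbb E_f\min\{T(f,A),m\}}m\ \ge\ \mathbb E_{w,r,s}V_1(r,g_1(r))-\frac1{2N}\ \ge\ \mathbb E_{w,r,s,p}V_1(r,p)-\frac1N.\tag{2}$$

*Step 3: there are few opportunities for a meeting.* Given $w,r,s$, call $(t,i)$ *open* if $w_i$ is the offspring that $A$ chooses in step $t$ for the population of the other $k$ hidden points. This does not depend on $\varphi$. For every $\sigma$, all meetings of $A^\sigma$ have open types.

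Fix $r$, $s$ and the points $w_j$ with $j\ne i$. This fixes the offspring in question, while $w_i$ is still uniform on $L-k$ points. The expected number of open pairs is thus at most $m(k+1)/(L-k)\le8(k+1)$. By Markov's inequality,

$$\Pr[\text{at least }J\text{ pairs are open}]\le\frac{8(k+1)}J.\tag{3}$$

*Step 4: few meetings do not reveal the block.* Fix $w,r,s$ with fewer than $J$ open pairs. We prove

$$\mathbb E_pV_1(r,p)\ge\frac12-\frac5{2J}.\tag{4}$$

For each $p\in D$ fix a strategy $\sigma_p$ attaining the minimum in $V_1(r,p)$. It does not depend on $\varphi$. We study the run of $A^{\sigma_p}$ on $f_{w,r,\varphi,s}$.

A *label* is either the symbol $\bot$ or a triple $(t,i,C)$, where $(t,i)$ is open and $C$ is a proper subset of $[k+1]$. The symbol $\bot$ stands for the start of the run. The triple stands for a meeting of type $(t,i)$ after which the points $w_j$, $j\in C$, are kept. The set $\Lambda$ of labels has size at most $(J-1)K+1\le JK$.

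A label specifies a step and the entire population. For fixed $\varphi$, a label $e$ therefore determines all subsequent queries up to and including that of the next meeting, regardless of $p$. Call these queries the *segment* of $e$. Let $\nu_\varphi(e)$ be the type of this next meeting, or "none". As $\varphi$ varies, at most $J^{JK}$ different maps $\nu_\varphi$ arise.

Cut $[m]$ after every step that belongs to an open pair. This gives at most $J$ intervals. For an interval $I$, consider the label of the last meeting before $I$, or $\bot$ if there is none. It is found by starting at $\bot$ and alternately applying $\nu_\varphi$ and $\sigma_p$. So we may write it as $e_I(\nu_\varphi,p)$. Within $I$, a meeting can occur only in the last step. Hence all queries made during $I$ belong to the segment of this label.

Call $\varphi$ *good* if for every map $\nu$ that arises from some table, every interval $I$ and every $Q\subseteq\Lambda\times[B]$,

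$$\Pr_p\bigl[(e_I(\nu,p),\varphi(p))\in Q\bigr]\le\Pr_{p,b}\bigl[(e_I(\nu,p),b)\in Q\bigr]+J^{-2}.\tag{5}$$

Fix $\nu,I,Q$ and let $\varphi$ be random. The left side of (5) is a mean of $L$ independent indicator variables, and its expectation is the probability on the right side. By Hoeffding's inequality, (5) fails with probability at most $\exp(-2L/J^4)\le\exp(-m/(4J^4))$.

Since $B\ge J\ge24$ and $KB\le m/J^6$, the number of triples $(\nu,I,Q)$ is at most
$$J^{JK}\cdot J\cdot2^{JKB}\le4^{JKB}\le\exp(2m/J^5)\le\exp(m/(12J^4)).$$
So $\varphi$ fails to be good with probability at most $\exp(-m/(6J^4))\le1/J$.

Now fix a good $\varphi$, an interval $I$ and $t\le m$. For uniform $b$ and $y$, the point $z(b,y)$ is uniform on $[BM]$. Thus the segment of any given label queries it during $I\cap[t]$ with probability at most $|I\cap[t]|/(BM)$. By (5) with $\nu=\nu_\varphi$, the distributions of $(e_I(\nu_\varphi,p),\varphi(p))$ and $(e_I(\nu_\varphi,p),b)$ have total variation distance at most $J^{-2}$. So the run queries $z(\varphi(p),y)$ during $I\cap[t]$ with probability at most $|I\cap[t]|/(BM)+J^{-2}$.

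Summing over the intervals and accounting for the tables that are not good, we obtain
$$\Pr_{\varphi,p,y}\bigl[z(\varphi(p),y)\text{ is queried in the first }t\text{ steps}\bigr]\le\frac t{BM}+\frac2J.$$
Since $m\ge BM>m-M\ge(1-1/J)m$, it follows that
$$m\cdot\mathbb E_pV_1(r,p)\ge\sum_{t=0}^{BM-1}\Bigl(1-\frac t{BM}-\frac2J\Bigr)\ge\frac{BM}2-\frac{2m}J\ge\Bigl(\frac12-\frac5{2J}\Bigr)m.$$
This proves (4).

Finally, Theorem 1, the bounds (2)–(4) and $N\ge J$ give
$$\frac{T_k(F)}m\ge\Bigl(1-\frac{8(k+1)}J\Bigr)\Bigl(\frac12-\frac5{2J}\Bigr)-\frac1J\ge\frac12-\frac{6(k+1)}J\ge\frac{1-\varepsilon}2.\qquad\square$$

## 4. Possible vs. impossible profiles

Every profile is non-increasing. Two further constraints follow from blind search and from the standard restart technique, see also [6].

**Lemma 7.** *(a) If every $f\in F$ has an optimum in $[m]$, then $T_1(F)\le(m+1)/2$.*

*(b) If $T_\infty(F)<k+2$, then*
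$$T_k(F)\le\frac{(k+1)\,T_\infty(F)}{k+2-T_\infty(F)}.$$

**Proof.** (a) Query $1$ or $m$ according to a fair coin, and keep this point. Using the counter, scan $[m]$ from that end. A point $z$ is queried in step $z$ or in step $m+1-z$, each with probability $1/2$.

(b) Take an unrestricted algorithm with worst-case expected time $a<k+2$. Its first $k+1$ queries require only $k$ stored pairs. Restart it with the empty population after every $k+1$ steps. By Markov's inequality, applied to the running time minus one, a trial fails with probability at most $(a-1)/(k+1)$. Each trial takes at most $a$ steps in expectation. The total is at most $a(k+1)/(k+2-a)$. Now let $a$ tend to $T_\infty(F)$. □

This shows that Theorem 6 is nearly optimal. By (a), its lower bound cannot exceed $(m+1)/2$. By (b), $T_{k+1}(F)\le k+1$ implies $T_k(F)\le(k+1)^2$. So, whenever the lower bound exceeds $(k+1)^2$, memory size $k+1$ must need more than $k+1$ queries.

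We now show that, up to constant factors, there are no other constraints. Call a real sequence $(a_k)_{k\ge1}$ *admissible* for $N$ if
$$\frac{N+1}2\ge a_1\ge a_2\ge\dots\ge1,\qquad\text{and}\qquad a_{k+1}<a_k\ \Longrightarrow\ a_{k+1}\ge k.$$

**Theorem 8.** *(a) For every class $F$ on $N$ points there is an admissible sequence with $T_k(F)\le a_k\le2T_k(F)$ for all $k\ge1$. Moreover, $a_k=T_k(F)$ whenever $T_k(F)\ge2T_\infty(F)$.*

*(b) For every admissible sequence and every $0<\varepsilon<1$ there is a class $F$ on $N$ points such that, simultaneously for all $k\ge1$,*
$$(1-\varepsilon)a_k-1\le T_k(F)\le a_k+13+7\log_2(13/\varepsilon).$$
*In particular, $\varepsilon=1/2$ gives $a_k/4\le T_k(F)\le47a_k$.*

**Proof.** (a) Let $\theta:=\min\{2T_\infty(F),T_1(F)\}$ and $a_k:=\max\{T_k(F),\theta\}$. This sequence is non-increasing and satisfies the stated relations to $T_k(F)$. By Lemma 7(a), $a_1=T_1(F)\le(N+1)/2$.

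Suppose $a_{k+1}<a_k$. Then $T_k(F)>\theta$, which forces $\theta=2T_\infty(F)$. If $k+1\ge2T_\infty(F)$ held, Lemma 7(b) would give $T_k(F)\le\theta$. Hence $k+1<\theta\le a_{k+1}$.

(b) Call $j$ a *drop* if $a_{j+1}<a_j$. Every drop is at most $(N+1)/2$, so the sequence has a final value $a_\infty$. Put $m_j:=\lfloor2a_j\rfloor-1\in[N]$, also for $j=\infty$. Then $a_j-1<m_j/2$ and $(m_j+1)/2\le a_j$.

For each drop $j$, let $F_j$ be the class of Theorem 6 that separates the memory sizes $j$ and $j+1$, with $m=m_j$. Let $F_\infty$ be Needle on $[m_\infty]$. Replace each $f\in F_j$ by $(N+1)f+j$, and each $f\in F_\infty$ by $(N+1)f$. This does not change the complexity of any of these classes, but now every function value reveals its class. Let $F$ be their union.

Fix $k$. Let $j$ be the first drop with $j\ge k$, or $j=\infty$ if there is none. Then $a_j=a_k$, and by Theorem 6 or (1),
$$T_k(F)\ge T_j(F_j)\ge(1-\varepsilon)m_j/2\ge(1-\varepsilon)a_k-1.$$

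For the upper bound, spend one query to learn the index $j$ of the class containing the function. The algorithms used next never select the empty population, so $j$ stays known.

- If $j\ge k$, scan $[m_j]$ as in Lemma 7(a). This takes at most $a_j\le a_k$ expected queries.
- If $j<k$, run the simple algorithm for $F_j$, which needs memory size $j+1\le k$. It takes at most $j+12+7\log_2(13/\varepsilon)$ queries. Let $j'\ge j$ be the last drop below $k$. Admissibility gives $j\le j'\le a_{j'+1}=a_k$.

The last claim follows from these bounds and $T_k(F),a_k\ge1$. □

## 5. Two vs. three function values

With values in $\{0,1\}$, memory gains at most a factor of four. Indeed, until an optimum is found, an unrestricted algorithm behaves as if all answers were $0$. Suppose its worst-case expected time is $a$. In every step, simulate it afresh on all-zero answers, and query a uniformly chosen one of its first $\lfloor2a\rfloor$ points. This needs no memory and succeeds with probability at least $1/(4a)$ per step.

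With three values, the gap of Theorem 6 returns up to a polynomial loss in the upper bound. The values can no longer carry long shares. Instead, the larger population stores more information in the positions of its points, as in [5]. Let $N\ge2$ and $n:=\lceil\log_2N\rceil$.

**Theorem 9.** *For all $k\ge1$, $1\le m\le N$ and $0<\varepsilon<1$ there is a class $F$ of functions $S\to\{0,1,2\}$ with all optima in $[m]$ such that $T_k(F)\ge(1-\varepsilon)m/2$. A deterministic algorithm with memory size $k+1$ optimizes $F$ with $O(k^2n(k+n)/\varepsilon^2)$ queries.*

**Proof.** Let $\ell:=(k+1)n$. If $N<8k\ell$, Needle on $[m]$ suffices. Otherwise $8k^2\le N$, and $U:=\lfloor N/(4k\ell)\rfloor\ge N/(8k\ell)$.

*The class.* Name $\ell U$ points of $S$ by the pairs $(i,u)$ with $i\in[\ell]$ and $0\le u<U$, and call them *heads*. Let $Z$ be the set of the remaining points. Put
$$q_j:=\Bigl\lfloor\frac{|Z|-j+1}j\Bigr\rfloor\quad(j\in[k]),\qquad q_{k+1}:=U,\qquad G:=\Bigl\lceil\frac{48k\ell(n+2k+2)}{\varepsilon^2}\Bigr\rceil.$$

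Let $c=(c_1,\dots,c_{k+1})$ be a tuple of *digits* with $0\le c_j<q_j$. Write each digit with $n$ bits and concatenate them. The base function $f_c$ gives the head $(i,u)$ the $i$-th of these bits and is $0$ on $Z$.

For a decoder $g$ chosen below, $F$ consists of the functions $f_c^{g(c,\gamma)}$ with $0\le\gamma<G$. The optimum has the value $2$.

*Upper bound.* Each $(j-1)$-subset of $Z$ lies in $|Z|-j+1$ subsets of size $j$, and each $j$-subset contains $j$ subsets of size $j-1$. So every family $\mathcal C$ of $(j-1)$-subsets has at least $q_j|\mathcal C|$ supersets of size $j$. By Hall's marriage theorem, we can assign $q_j$ such supersets to each $(j-1)$-subset, with no superset assigned twice.

Inductively, for $j\le k$ this encodes the sequences of $j$ digits injectively as $j$-subsets of $Z$. Appending a digit adds one point, and changing the last digit exchanges one point. Each of these operations costs one query.

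The algorithm stores one head $(i,u)$ and one such subset, initially the head $(1,0)$ and the empty set. The number $u$ is its copy of the last digit. In each step it applies the first of the following rules that is applicable.

1. If position $i$ belongs to a digit $j\le k$ and only $j-1$ digits are stored, append the digit $0$.
2. If the value of the head differs from the corresponding stored bit, set this bit. This exchanges one point of the subset or, for the last digit, the head.
3. If $i<\ell$, replace the head by $(i+1,u)$.
4. Query $g(c,t\bmod G)$ and keep the population.

A stored digit always arises from $c_j$ by setting some bits to zero, so it stays in its range. When Rule 4 is reached, the population determines $c$. Memory size $k+1$ suffices, and at most $2\ell+k+G$ queries are made.

*Lower bound.* At most $N+\ell U$ pairs $(x,f_c(x))$ occur. Hence there are at most $\Pi:=\binom{N+\ell U+k}k$ populations of size at most $k$. We have $\ell U\le N/(4k)$ and $k\le N/(8k)$, and thus
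$$q_j\ge\frac{|Z|-2k}j\ge\frac Nj\Bigl(1-\frac1{2k}\Bigr)\qquad(j\in[k]).$$
Therefore
$$\frac\Pi{q_1\cdots q_k}\le\Bigl(\frac{1+3/(8k)}{1-1/(2k)}\Bigr)^k\le2e^{3/8}<3.$$

For each step and each population, a deterministic algorithm specifies one offspring and one selection for each of the two possible answers. This gives at most $N4^{k+1}$ possibilities. Let $X$ be the set of all pairs $(c,\gamma)$. There are thus at most $2^{(n+2k+2)N\Pi}$ different functions
$$V((c,\gamma),z):=\tau(A,f_c,z)/m$$
on $X\times[m]$. On the other hand,
$$\frac{\varepsilon^2}2|X|\ge\frac{\varepsilon^2}2\cdot G\cdot\frac N{8k\ell}\cdot\frac\Pi3\ge(n+2k+2)N\Pi.$$
Lemma 2 with $\delta=\varepsilon/2$ yields $g$. By Theorem 1 and (1), $T_k(F)\ge(m+1)/2-\varepsilon m/2$. □

**Corollary 10.** *For every sequence $(N+1)/2\ge a_1\ge a_2\ge\dots\ge1$ and every $0<\varepsilon<1$ there is a class $F$ of functions $S\to\{0,1,2\}$ such that, for all $k\ge1$,*
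$$(1-\varepsilon)a_k-1\le T_k(F)\le a_k+O(k^3n(k+n)/\varepsilon^2).$$

**Proof.** Let $m_j:=\lfloor2a_j\rfloor-1$. Let $F_j$ be the class of Theorem 9 for memory size $j$ and $m=m_j$, and let $F:=\bigcup_{j\ge1}F_j$. This class is finite, since there are only $3^N$ functions. The lower bound follows from $T_k(F)\ge T_k(F_k)$.

With memory size $k$, run the algorithms for $F_1,\dots,F_{k-1}$ one after another. Start each with the empty population, let it act arbitrarily on unexpected answers, and stop it by the counter after its worst-case number of steps. If no optimum has been queried, the function belongs to some $F_j$ with $j\ge k$. Its optimum then lies in $[m_j]\subseteq[m_k]$, and we scan $[m_k]$ as in Lemma 7(a). □

## 6. Conclusions

For every $k\ge1$ and fixed $\varepsilon$, one additional individual can reduce the black-box complexity from a $(1-\varepsilon)$-fraction of that of blind search to $k+O(1)$. Up to constant factors, the profiles of function classes are exactly the admissible sequences. It remains open whether the polynomial loss for three function values is necessary, and whether natural problems show gaps of this size.
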